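\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\allowdisplaybreaks

\begin{document}

\title{How many principal components are needed to detect\\ and date a structural break in functional data?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of reducing $n$ curves to their first $d$ sample principal component scores is determined for the detection and dating of a mean break. The errors are independent and Gaussian with unknown covariance operator, and the break is bounded away from the ends of the sample. Over all covariance operators with trace at most one, the smallest detectable squared break size is of order $n^{-1}+d^{-3/2}$. Of order $n^{2/3}$ components are thus necessary and sufficient to match procedures that use the whole curves. If the eigenvalues are at most of order $j^{-\beta}$, $\beta>1$, the exponent $3/2$ becomes $\beta+1/2$. The minimax dating error is found as well, except in a transition window whose endpoints differ by a constant factor. The lower bounds apply to every procedure based on the scores. The upper bounds are attained by one test and one estimator, without conditions on the spacing of eigenvalues. They rest on the fact that a break orthogonal to the leading components inflates the noise in their estimated scores. The customary standardized detector is shown to be polynomially suboptimal for every nonrandom $d$.
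\end{abstract}

\section{Introduction}

This paper asks how much is lost when structural break analysis for functional data starts with functional principal components analysis (fPCA). The early procedures in this area, the test of Berkes et al.\ (2009) and the break date estimator of Aue et al.\ (2009), replace each curve by $d$ estimated scores. Aue, Rice and S\"onmez (2018) argued against this step, since a projection removes any break that is orthogonal to it. Their fully functional estimator dates a shrinking break $\delta$ with error of order $\|\delta\|^{-2}$ as soon as $n\|\delta\|^2\to\infty$, whatever its direction. They concluded that alternatives to dimension reduction are likely to be more effective when the signal is not contained in the leading components.

Their case against fPCA consists of an example with $d=1$ and of numerical results for particular statistics. It leaves open how large the loss is, how fast it disappears as $d$ grows, and whether it is caused by the scores or by the statistics computed from them. The usual account follows Aston and Kirch (2012). The sample covariance operator estimates $C+\theta(1-\theta)\delta\otimes\delta$, where $C$ is the error covariance and $\theta$ the break fraction. A break orthogonal to the errors therefore enters the leading $d$ components when $\theta(1-\theta)\|\delta\|^2$ exceeds the $d$th eigenvalue $\lambda_d$ of $C$. A trace of one allows $\lambda_d=1/d$, so this account suggests that of order $n$ components are needed to reach the fully functional detection rate.

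That suggestion turns out to be wrong by a power of $n$. For independent Gaussian errors and a break away from the ends of the sample, the following is proved.
\begin{itemize}\itemsep0pt
\item Over all $C$ with trace at most one, the minimax detection boundary for $\|\delta\|^2$, given $d$ scores, is of order $n^{-1}+d^{-3/2}$.
\item Over the same class and for $\|\delta\|\ge\rho$, $\rho\le1$, the minimax dating error is of order $\rho^{-2}$ if $d\rho^2$ is large and of order $\rho^{-2}+nd^{-3}\rho^{-4}$ if $d\rho^2$ is small. Both rates are capped at $n$.
\item The detection boundary of the customary standardized detector is at least of order $n^{-3/4}$ for every nonrandom $d$.
\end{itemize}
Each statement has a version for polynomially decaying eigenvalues. Dimension reduction thus has a cost that no use of the scores can avoid, but the scores also reveal breaks far too small to enter the leading components.

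Among earlier contributions, the nearest is Theorem 4.1 of Aston and Kirch (2012), which shows that large enough breaks become visible to fPCA. Fremdt et al.\ (2014) let $d$ grow with $n$, and Torgovitski (2015) tilted the first component towards the estimated break. Recently Kirch et al.\ (2026) and Zhao and Feng (2026) proposed ridge-weighted statistics that lie between the fPCA and fully functional ones. The consistency theorem for fPCA in Kirch et al.\ (2026) requires a fixed fraction of the break to lie in the limiting principal subspace. In the least favorable cases below this fraction is zero. Minimax testing rates based on the complete data are given by Liu et al.\ (2021) and Blanchard and Fermanian (2021). None of these papers bounds what an arbitrary procedure can achieve from $d$ estimated scores. That a signal may be detectable without producing a separate eigenvalue is known in another setting, the spiked covariance model of Onatski et al.\ (2013).

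Section \ref{sec:main} states the results, Section \ref{sec:imp} defines the procedures that attain the rates, and Section \ref{sec:con} discusses their scope. All proofs are in the appendix. Its two main tools are a comparison inequality for Gaussian Gram matrices with arbitrary covariance (Lemma \ref{lem:comp}) and the exact likelihood of the scores in a least favorable model (proof of Lemma \ref{lem:tv}).

\section{Main results}\label{sec:main}

The observations are elements of $L^2[0,1]$ given by
\begin{equation}\label{model}
X_i=\mu+\delta\,\mathbf 1\{i>k^*\}+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with $\mu$, $\delta$ and $k^*$ unknown. The tasks are to test $H_0\colon\delta=0$ and to estimate $k^*$.

\begin{assumption}\label{ass}
(a) The $\varepsilon_i$ are independent, centered and Gaussian with a common unknown covariance operator $C$, whose eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots\ge0$.

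(b) The date $k^*$ lies in $\mathcal K=\{k\colon\vartheta n\le k\le(1-\vartheta)n\}$ for a given $\vartheta\in(0,1/2)$.
\end{assumption}

For $\beta\ge1$ let
\[
\mathcal C_\beta=\Big\{C\colon\sum_{\ell\ge j}\lambda_\ell\le j^{1-\beta}\text{ for all }j\ge1\Big\}.
\]
The class $\mathcal C_1$ consists of all covariance operators with trace at most one. For $\beta>1$, any $C$ with $\lambda_j=O(j^{-\beta})$ belongs to $\mathcal C_\beta$ after rescaling. Eigenvalues may coincide or vanish.

Let $N=n-1$ and identify the vectors in $\R^n$ that sum to zero with $\R^N$. The Gram matrix $G=(n^{-1}\langle X_i-\bar X_n,X_j-\bar X_n\rangle)_{i,j}$ acts on this space. Denote its eigenvalues by $\tau_1\ge\cdots\ge\tau_N$ and its unit eigenvectors by $v_1,\ldots,v_N$. Signs are assigned by fair coin flips, and a basis of the kernel of $G$ is chosen uniformly at random. The $\tau_j$ are also the leading eigenvalues of the sample covariance operator $\hat K$. If $\hat\psi_j$ are its eigenfunctions, the $j$th score vector is
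\[
\big(\langle X_i-\bar X_n,\hat\psi_j\rangle\big)_{i\le n}=\sqrt{n\tau_j}\,v_j .
\]
A \emph{$d$-score procedure} is any, possibly randomized, function of $(\tau_j,v_j)_{j\le d}$. Put
\[
G_d=\sum_{j\le d}\tau_jv_jv_j^T,\qquad P_d=\sum_{j\le d}v_jv_j^T,
\]
and let $u_k$ be the vector $(\mathbf 1\{i>k\})_{i\le n}$, centered and scaled to unit length. Up to the factor $k(n-k)/n$, the squared norm of the fully functional CUSUM statistic is $u_k^TGu_k$, and the standardized fPCA quadratic form is $u_k^TP_du_k$.

The source of the rates can be seen in a special case. Write
\begin{equation}\label{def-s}
\theta=k^*/n,\qquad \eta=\sqrt{\theta(1-\theta)}\,\delta,\qquad s=\|\eta\|^2 .
\end{equation}
Let $m$ be $\sqrt{\theta(1-\theta)}$ times the difference of the sample means after and before $k^*$. Then $m=\eta+m_0$ and $\hat K=W+m\otimes m$, where $m_0$ and the within-segment covariance $W$ involve the errors only. Suppose that $\delta$ is orthogonal to all errors. Then $\hat K\eta=sm$, and taking the inner product with $\hat\psi_j$ gives
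\begin{equation}\label{leak}
(\tau_j-s)\langle m,\hat\psi_j\rangle=\tau_j\langle m_0,\hat\psi_j\rangle .
\end{equation}
This identity holds for any error sequence. The break multiplies the noise contrast in the $j$th score by $\tau_j/(\tau_j-s)$, and it does so at the true date. A sum of $d$ squared contrasts has relative fluctuations of order $d^{-1/2}$, so one may expect the inflation to show once $s\gg\lambda_d/\sqrt d$. The theorems below establish the corresponding worst-case rate for breaks in arbitrary directions, and show that it cannot be improved.

Throughout this section, Assumption \ref{ass} is in force, and $\beta\ge1$ and $\alpha\in(0,1/2)$ are fixed. The positive constants $c$, $K$ and $n_0$ depend only on $\alpha$, $\beta$ and $\vartheta$. The statements hold for all $n\ge n_0$ and all $1\le d\le n-1$.

\subsection{The detection boundary}

\begin{theorem}\label{th:det}
Let $\rho_{n,d}^2=n^{-1}+d^{-\beta-1/2}$.

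(a) The $d$-score test of Section \ref{sec:test} has level $\alpha$ for every $C$. It rejects with probability at least $1-\alpha$ whenever $C\in\mathcal C_\beta$ and $\|\delta\|^2\ge K\rho^2_{n,d}$. For an arbitrary $C\neq0$, the same is true whenever
\begin{equation}\label{inst}
\|\delta\|^2\ge K\Big(\frac{\tr C}{n}+\frac1{d^{3/2}}\sum_{\ell>d/4}\lambda_\ell\Big).
\end{equation}

(b) Every $d$-score test with level $\alpha$ on $\mathcal C_\beta$ has power at most $2\alpha$ for some $C\in\mathcal C_\beta$, some $k^*\in\mathcal K$ and some $\delta$ with $\|\delta\|^2\ge c\rho_{n,d}^2$. With $n^{-1}$ in place of $\rho^2_{n,d}$, this holds for every test based on the whole curves.
\end{theorem}

Thus $d$ scores give the same detection rate as the whole curves if and only if $d$ is at least of order
\[
n^{2/(2\beta+1)}.
\]
This order is $n^{2/3}$ when only the trace is bounded. It is $n^{2/5}$ for $\beta=2$, which is the decay of Brownian motion and of the slowest setting simulated by Aue et al.\ (2018). Waiting for the break to enter the leading components would require the orders $n$ and $n^{1/2}$, respectively.

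\subsection{The accuracy of break dating}

For $0<\rho\le1$, let $\Theta(\rho)$ be the set of parameters with $C\in\mathcal C_\beta$, $k^*\in\mathcal K$ and $\|\delta\|\ge\rho$. Define
\[
r_0=\min\Big\{n,\frac1{\rho^2}\Big\},\qquad
r_d=\min\Big\{n,\frac1{\rho^2}+\frac{n}{d^{2\beta+1}\rho^4}\Big\}.
\]

\begin{theorem}\label{th:date}
(a) The $d$-score estimator $\hat k$ of Section \ref{sec:est} satisfies $\PP(|\hat k-k^*|\le Kr_d)\ge1-\alpha$ throughout $\Theta(\rho)$. If $\rho^2\ge Kd^{-\beta}$, this holds with $r_0$ in place of $r_d$.

(b) Every estimator $\tilde k$ based on the whole curves has $\PP(|\tilde k-k^*|\ge cr_0)\ge1/4$ at some point of $\Theta(\rho)$. If $\rho^2\le cd^{-\beta}$ and $\tilde k$ is a $d$-score estimator, this holds with $r_d$ in place of $r_0$.
\end{theorem}

For $n\rho^2\to\infty$ there are therefore three regimes.
\begin{center}
\begin{tabular}{lll}
\hline
Break size & Uniform detection & Minimax dating error\\
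\hline
$\rho^2\ll d^{-\beta-1/2}$ & impossible & $n$\\
$d^{-\beta-1/2}\ll\rho^2\le cd^{-\beta}$ & possible & $\rho^{-2}+nd^{-2\beta-1}\rho^{-4}$\\
$\rho^2\ge Kd^{-\beta}$ & possible & $\rho^{-2}$\\
\hline
\end{tabular}
\end{center}
Across the window $cd^{-\beta}<\rho^2<Kd^{-\beta}$, the error falls from order $d^\beta+n/d$ to order $d^\beta$. The critical number of components for dating is
\[
d^*=\min\big\{\rho^{-2/\beta},\,(n/\rho^2)^{1/(2\beta+1)}\big\}.
\]
The rate $\rho^{-2}$ is attained if $d$ is a large multiple of $d^*$, and it is unattainable if $d/d^*\to0$. For example, let $\beta=1$, $\rho^2=n^{-1/4}$ and $d\asymp n^{1/5}$. The scores then detect the break, but date it only to within $n^{9/10}$. The whole curves date it to within $n^{1/4}$.

The lower bounds in both theorems remain valid if the procedure is also given $\hat\psi_1,\ldots,\hat\psi_d$. The models used for the $d$-dependent terms live in a subspace of dimension $d+1$. After a uniformly random rotation of that subspace, the eigenfunctions form a uniform frame that is independent of the scores.

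\subsection{The standardized fPCA procedures}

The detector of Berkes et al.\ (2009) and the estimator of Aue et al.\ (2009) depend on the data only through $P_d$. This entails a second loss, which increases with $d$.

\begin{pro}\label{pro}
(a) For tests that are functions of $P_d$, Theorem \ref{th:det}(b) holds with $\rho_{n,d}^2$ replaced by $\sqrt d/n+d^{-\beta-1/2}$. This quantity is at least $n^{-(2\beta+1)/(2\beta+2)}$ for every $d$.

(b) Every estimator $\tilde k$ that is a function of $P_d$ has
\[
\PP\big(|\tilde k-k^*|\ge c\min\{n,d/(n\rho^4)\}\big)\ge1/4
\]
at some point of $\Theta(\rho)$ at which $\delta$ is a multiple of the first eigenfunction of $C$.
\end{pro}

By (a), no choice of $d$ lets the standardized detector reach the rate $n^{-1}$, even when the scores contain enough information to do so. Part (b) is a theoretical counterpart of an effect that Aue et al.\ (2018) observed numerically: fPCA dating can be inaccurate although the break lies along the first component.

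\section{Implementation details}\label{sec:imp}

Let $d'=\lceil d/2\rceil$ and $\mathcal A=\{G_d,P_{d'},P_d\}$. For $A\in\mathcal A$ put
\[
D_A(k)=u_k^TAu_k-\frac{\tr A}{N},\qquad \hat D_A=\max_{k\in\mathcal K}D_A(k),
\]
and let $\hat k_A$ be the smallest maximizer. The matrix $G_d$ responds to breaks that lie in the leading components. The two projections respond to the inflation in \eqref{leak}. Below, $\|A\|$ is the operator norm and $\|A\|_2$ the Hilbert--Schmidt norm.

\subsection{The test and its critical values}\label{sec:test}

With the convention $0/0=0$, the detector is
\[
M_n=\max_{A\in\mathcal A}\frac{n\hat D_A}{\|A\|_2}.
\]
Under $H_0$ the law of $G$ is orthogonally invariant. Hence $(v_1,\ldots,v_d)$ is a uniformly distributed orthonormal frame that is independent of the eigenvalues, whatever $C$ may be. This is the principle behind the exact tests of L\"auter (1996). The test rejects if $M_n$ exceeds the $1-\alpha$ quantile of its conditional null distribution given $\tau_1,\ldots,\tau_d$. The quantile can be simulated by redrawing the frame. The level is at most $\alpha$ for every $n$.

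\subsection{The break date estimator}\label{sec:est}

Define the nonincreasing function
\[
e_A(x)=\frac{\|A\|\,(x+n^{-1}\tr A)}{x^2}\quad(x>0),\qquad e_A(x)=\infty\quad(x\le0).
\]
The number $e_A(\hat D_A)$ serves as an error bound for $\hat k_A$. The estimator is $\hat k=\hat k_{\hat A}$, where $\hat A$ minimizes $e_A(\hat D_A)$ over $\mathcal A$. Both procedures are scale invariant, and neither uses $\beta$, $\rho$ or $C$.

\section{Conclusions}\label{sec:con}

For independent Gaussian curves, the price of keeping $d$ sample principal components is the term $d^{-\beta-1/2}$ in the detection boundary. Below the transition at $\rho^2\asymp d^{-\beta}$, it is the term $nd^{-2\beta-1}\rho^{-4}$ in the dating error. This confirms the warning of Aue et al.\ (2018) for every procedure based on too few scores, and it says how many are too few. It also shows that the estimated basis is more useful than its population limit. In the least favorable models, projection onto the leading $d$ eigenfunctions of $C+\eta\otimes\eta$ removes every break with $s<\lambda_d$, whereas the estimated scores reveal breaks down to $s\asymp\lambda_d/\sqrt d$.

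The lower bounds carry over to any larger model, such as weakly dependent functional time series. The upper bounds use independence and normality. Their extension to other errors is not established here, and no attempt has been made to optimize the constants.

\appendix
\section{Proofs of the upper bounds}

In the proofs, $c$ and $K$ may change from line to line, and $|\cdot|$ is the Euclidean norm. Let $u=u_{k^*}$ and recall \eqref{def-s}, so that $\vartheta^2\|\delta\|^2\le s\le\|\delta\|^2/4$. Define
\[
\X f=n^{-1/2}\big(\langle X_i-\bar X_n,f\rangle\big)_{i\le n}.
\]
Then $G=\X\X^*$, $\hat K=\X^*\X$ and $m=\X^*u$. In an orthonormal basis of $\R^N$ starting with $u$, the rows of $\X$ are independent and Gaussian with covariance $C/n$. The first row is $m$ and has mean $\eta$. The other $N-1$ rows are centered, and the sum of their tensor squares is $W$. The eigenvalues $w_j$ of $W$ satisfy $\tau_{j+1}\le w_j$ by interlacing. Put
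\[
y_a=u^Tv_a,\qquad R_j=\sum_{a\le j}y_a^2,\qquad T=\sum_{a\le d}\tau_ay_a^2,\qquad U=\sum_{a>d}\tau_ay_a^2,
\]
and $\Delta_A=D_A(k^*)$. Then $T+U=\|m\|^2$, $\Delta_{G_d}=T-\tr G_d/N$ and $\Delta_{P_j}=R_j-j/N$.

For $k\le l$, a direct calculation gives $u_k^Tu_l=\{k(n-l)/(l(n-k))\}^{1/2}$. For $k,l\in\mathcal K$ this implies
\begin{equation}\label{geom}
\frac{|k-l|}n\le1-(u_k^Tu_l)^2\le1-\vartheta^2,\qquad
|u_k-u_l|\le\angle(u_k,u_l)\le K\sqrt{\frac{|k-l|}n}.
\end{equation}

The positive eigenvalues of $G$ are almost surely simple. To see this, build $\hat K$ by adding one row at a time, with $m$ last. An eigenvector of the current sum with positive eigenvalue is orthogonal to the kernel of $C$. The next row therefore has almost surely a nonzero coordinate along it, and the positive eigenvalues interlace strictly at each step.

\subsection{A comparison inequality}

The quantity $U$ is the part of the squared contrast that is discarded with the later components. The first lemma says that a break cannot increase $U$ without also increasing $R_{d'}$ or $R_d$. Its use of independent signs is in the spirit of the first inequality of Griffiths (1967). The essential point is to move the mean along the curve $e^{-tC^{-1}}\eta$, on which that argument applies for every $C$.

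\begin{lemma}\label{lem:comp}
Let $1\le d'<d\le N-1$, let $C$ have rank at least $d$, and let $\kappa,r,x>0$. Then the event
\[
\mathcal D=\big\{\tau_{d'+1}<\kappa,\ R_{d'}<r,\ (R_d-r)e^{-U/\kappa}<x\big\}
\]
satisfies $\PP_\eta(\mathcal D)\le\PP_0(\mathcal D)$ for every $\eta$.
\end{lemma}

\begin{proof}
Let $J=(R_d-r)e^{-U/\kappa}$ and $\Phi=\varphi_1(\tau_{d'+1})\varphi_2(R_{d'})\varphi_3(J)$. Here the $\varphi_i$ are smooth, nonincreasing and $[0,1]$-valued. They equal one on $(-\infty,0]$ and vanish on $[\kappa,\infty)$, $[r,\infty)$ and $[x,\infty)$, respectively. Such products increase to the indicator of $\mathcal D$, so it suffices to show $\E_\eta\Phi\le\E_0\Phi$. Suppose first that the data take values in $\R^p$, with $p>N$, and that $C$ is invertible.

\emph{Step 1: derivatives.} For $h\in\R^p$, let a dot denote the derivative along $\X+tuh^T$ at $t=0$. Put $b=\X h$ and $p_a=y_a\,v_a^Tb$. Since $\dot G=ub^T+bu^T$, first-order perturbation theory gives
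\[
\dot\tau_a=2p_a,\qquad (y_a^2)^{\textstyle\cdot}=2\sum_{l\ne a}\frac{y_a^2p_l+y_l^2p_a}{\tau_a-\tau_l}.
\]
Summation yields
\[
\dot R_j=2\sum_{a\le j<l}\frac{y_a^2p_l+y_l^2p_a}{\tau_a-\tau_l},\qquad
\dot U=2(1-R_d)\sum_{l>d}p_l-2\sum_{a\le d<l}\tau_l\,\frac{y_a^2p_l+y_l^2p_a}{\tau_a-\tau_l}.
\]
These are linear forms in $p_1,\ldots,p_N$ whose coefficients depend only on $(\tau_a,y_a^2)_{a\le N}$. The coefficients of $\dot\tau_{d'+1}$ and $\dot R_{d'}$ are nonnegative.

Where $\varphi_1\varphi_2\varphi_3'\neq0$, one has $\tau_{d'+1}<\kappa$ and $R_{d'}<r<R_d$. On this set
\[
e^{U/\kappa}\dot J=\dot R_d-\kappa^{-1}(R_d-r)\dot U
\]
also has nonnegative coefficients. Indeed, for $a\le d$ the coefficient of $p_a$ is nonnegative in $\dot R_d$ and nonpositive in $\dot U$. For $l>d$ the coefficient of $p_l$ in $\dot U$ is at most $2$, while in $\dot R_d$ it is
\[
2\sum_{a\le d}\frac{y_a^2}{\tau_a-\tau_l}\ge\frac{2(R_d-R_{d'})}{\tau_{d'+1}}\ge\frac{2(R_d-r)}\kappa .
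\]
Consequently $\dot\Phi=-\sum_ac_ap_a$, with nonnegative functions $c_a$ of $(\tau_l,y_l^2)_{l\le N}$.

\emph{Step 2: differentiation under the expectation.} The function $\Phi$ is bounded. It is smooth off the set of matrices with a repeated singular value, which has codimension two and is missed by almost every line with direction $uh^T$. Each $|c_ap_a|$ is bounded by a polynomial in $\|\X\|$ times $1+\max_l(\tau_l-\tau_{l+1})^{-1}$. This bound is integrable against Gaussian densities, locally uniformly in the mean, because Lebesgue measure in singular value coordinates contains the factor $\prod_{a<l}(\tau_a-\tau_l)$. Hence the smooth function $F(\eta)=\E_\eta\Phi$ has directional derivative $\partial_hF(\eta)=-\sum_a\E_\eta[c_ap_a]$.

\emph{Step 3: the direction $h=C^{-1}\eta$.} For this choice,
\[
\frac{d\PP_\eta}{d\PP_0}=\exp\big(nu^T\X h-n\eta^Th/2\big)=e^{-n\eta^Th/2}\prod_ae^{np_a}.
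\]
Moreover $p_a=y_a\sqrt{\tau_a}\,\hat\psi_a^Th$. Under $\PP_0$, the vector $(y_a)_{a\le N}$ is uniform on the sphere and independent of $(\tau_a,\hat\psi_a)_{a\le N}$. Given the latter and the $y_a^2$, the $p_a$ thus have fixed moduli and independent symmetric signs. It follows that
\[
\E_\eta[c_ap_a]=e^{-n\eta^Th/2}\,\E_0\Big[c_a\,p_a\sinh(np_a)\prod_{l\ne a}\cosh(np_l)\Big]\ge0 .
\]
So $\partial_{C^{-1}\eta}F(\eta)\le0$ for all $\eta$. Therefore $F(e^{-tC^{-1}}\eta)$ is nondecreasing in $t$, and letting $t\to\infty$ gives $F(\eta)\le F(0)$.

\emph{Step 4: general $C$.} Take increasing subspaces of dimension $p\to\infty$ that contain $\eta$ and have dense union. On each, use the compression of $C$ plus $p^{-2}I$ as covariance. The resulting Gram matrices converge in distribution to $G$, both for mean $\eta$ and for mean zero. The function $\Phi$ is continuous at every $G$ with $\tau_{d'}>\tau_{d'+1}$ and $\tau_d>\tau_{d+1}$. These inequalities hold almost surely, since $\tau_d\ge w_d>0$ and positive eigenvalues are simple. The inequality $\E_\eta\Phi\le\E_0\Phi$ thus passes to the limit.
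\end{proof}

\subsection{The signal retained by the scores}

Let $\kappa_d=d^{-1}\sum_{\ell>d/4}\lambda_\ell$. For $C\in\mathcal C_\beta$ one has $\kappa_d\le4^{\beta-1}d^{-\beta}$.

\begin{lemma}\label{lem:sig}
For each $\gamma>0$ there are $K_1,c_1>0$ such that the following holds for $n\ge n_0$. If $\tr C\le1$ and $s\ge K_1(n^{-1}+\kappa_d/\sqrt d)$, then with probability at least $1-\gamma$ one of these statements is true:
\begin{itemize}\itemsep0pt
\item[(i)] $\Delta_{G_d}\ge s/8$ and $\tr G_d\le K_1+2s$;
\item[(ii)] $s\le K_1\kappa_d$ and $\max\{\Delta_{P_{d'}},\Delta_{P_d}\}\ge c_1ds/(n\kappa_d)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $L\ge1$ with $4/L+32/L^2\le\gamma$, and let $K_1=160L^2$. Let $j=\lfloor d/4\rfloor$, and let $\Pi$ project onto the first $j$ eigenfunctions of $C$. By Ky Fan's principle,
\[
\frac d4\,w_{d'}\le\sum_{\ell>j}w_\ell\le\tr\big(W(I-\Pi)\big),
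\]
and the right side has expectation at most $d\kappa_d$. By Markov's inequality, with probability at least $1-3/L$,
\begin{equation}\label{good}
\|m_0\|^2\le L/n,\qquad\tr W\le L,\qquad w_{d'}\le4L\kappa_d .
\end{equation}
Work on this event and put $\kappa=5L\kappa_d$. As $s\ge160L/n$, one has $s/2\le\|m\|^2\le2s$ and $\tr G\le L+2s$. For $n\ge n_0$, statement (i) therefore holds whenever $T\ge s/4$, and in particular whenever $U\le s/4$.

If $d=N$ or $C$ has rank less than $d$, then $U=0$. Otherwise $U\le\tau_{d+1}\le w_{d'}\le\kappa$, so (i) holds if $s\ge4\kappa$. It remains to treat the case in which $d<N$, the rank of $C$ is at least $d$, and $s<4\kappa$. The hypothesis gives $s/\kappa\ge32L/\sqrt d$, and hence $\sqrt d>8L$. Apply Lemma \ref{lem:comp} with
\[
r=\frac{3d}{4N},\qquad x=\frac d{4N}\Big(1-\frac L{\sqrt d}\Big)e^{-L/(n\kappa)} .
\]
On $\mathcal D$, either $R_d<d/N-L\sqrt d/(4N)$ or $U>L/n$. Under $\PP_0$, the variable $R_d$ has a beta law with mean $d/N$ and variance at most $2d/N^2$, and $\E_0U\le1/n$. Thus
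\[
\PP_\eta(\mathcal D)\le\PP_0(\mathcal D)\le32/L^2+1/L .
\]

Suppose that \eqref{good} holds, that $\mathcal D$ does not occur, and that $U>s/4$. Since $\tau_{d'+1}\le w_{d'}<\kappa$, there are two possibilities. The first is $R_{d'}\ge r$. Then $\Delta_{P_{d'}}\ge d/(8N)\ge ds/(32N\kappa)$. The second is $R_d-r\ge xe^{U/\kappa}$. Then, as $U-L/n\ge s/8$,
\[
R_d-r\ge\frac d{4N}\Big(1-\frac L{\sqrt d}\Big)\Big(1+\frac s{8\kappa}\Big)\ge\frac d{4N}\Big(1+\frac s{32\kappa}\Big),
\]
so that $\Delta_{P_d}\ge ds/(128N\kappa)$. In both cases (ii) holds.
\end{proof}

\subsection{Fluctuations around the break date}

\begin{lemma}\label{lem:fl}
For $A\in\mathcal A$ let $\sigma_A^2=|Au|^2/n+\|A\|_2^2/n^2$. For each $\gamma>0$ there is a $K_2$ such that, for $n\ge n_0$, all $C$ and all $\delta$, including $\delta=0$, the following holds with probability at least $1-\gamma$, conditionally on $\tau_1,\ldots,\tau_d$:
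\[
\Delta_A\le\hat D_A\le\max\{\Delta_A,0\}+K_2\sigma_A,
\]
and $|\hat k_A-k^*|\le K_2n\sigma_A^2/\Delta_A^2$ if $\Delta_A>0$.
\end{lemma}

\begin{proof}
Write $u_k=(u_k^Tu)u+x_k$ with $x_k\perp u$. The compression of $A$ to $u^\perp$ has mean eigenvalue $\tr A/N-\Delta_A/(N-1)$. Let $B$ be its traceless part. Expanding the quadratic form gives
\begin{equation}\label{drift}
D_A(k)=\Delta_A\Big(1-\frac N{N-1}|x_k|^2\Big)+Z(k),\qquad Z(k)=2(u_k^Tu)\,u^TAx_k+x_k^TBx_k .
\end{equation}
By \eqref{geom}, the factor multiplying $\Delta_A$ lies between $0$ and $1-|k-k^*|/n$.

The law of $(\tau_j,v_j)_{j\le d}$ is invariant under orthogonal maps that fix $u$. One may thus replace $A$ by $OAO^T$, where $O$ is uniform on this group, and treat $A$ as fixed. This changes neither $\Delta_A$ nor $\sigma_A$. For $\zeta$ uniform on the unit sphere of $u^\perp$,
\[
\|u^TA\zeta\|_{L^4}\le K|Au|/\sqrt n,\qquad\|\zeta^TB\zeta\|_{L^4}\le K\|A\|_2/n .
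\]
These bounds follow from the corresponding Gaussian moments, since the length and direction of a standard Gaussian vector are independent. Polarization and \eqref{geom} now give
\[
\|Z(k)-Z(l)\|_{L^4}\le K\sigma_A\sqrt{|k-l|/n},\qquad Z(k^*)=0 .
\]
Let $h$ be a power of two. Within distance $h$ of $k^*$ there are at most $2h/2^j$ dyadic increments of length $2^j$. Hence
\[
\Big\|\max_{|k-k^*|\le h}|Z(k)|\Big\|_{L^4}\le K\sigma_A\sum_{2^j\le h}\Big(\frac h{2^j}\Big)^{1/4}\Big(\frac{2^j}n\Big)^{1/2}\le K\sigma_A\sqrt{\frac hn}.
\]
Taking $n\le h<2n$ proves the first claim. If $\Delta_A>0$ and $h/2<|\hat k_A-k^*|\le h$, then \eqref{drift} forces $Z(\hat k_A)\ge\Delta_Ah/(2n)$. This has probability at most $K\{n\sigma_A^2/(h\Delta_A^2)\}^2$. Summing over the powers of two $h>K_2n\sigma_A^2/\Delta_A^2$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}(a)]
The level was established in Section \ref{sec:test}. Under $H_0$ the frame is uniform given the eigenvalues, so the conditional expectations of $\Delta_A^2$ and $\sigma_A^2$ are at most $K\|A\|_2^2/n^2$. By Lemma \ref{lem:fl}, the critical value is bounded by a constant that depends only on $\alpha$ and $\vartheta$.

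Suppose that $\tr C\le1$ and $s\ge M(n^{-1}+\kappa_d/\sqrt d)$ with $M\ge K_1$, and apply Lemma \ref{lem:sig} with $\gamma=\alpha$. In case (i), $\|G_d\|_2\le\tr G_d$ gives $M_n\ge ns/\{8(K_1+2s)\}$. In case (ii), $M_n\ge c_1s\sqrt d/\kappa_d\ge c_1M$. Both bounds exceed the critical value if $M$ and $n_0$ are large. This proves the claim for $\mathcal C_\beta$. Rescaling to $\tr C=1$ proves it under \eqref{inst}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:date}(a)]
Use Lemma \ref{lem:sig}, and Lemma \ref{lem:fl} for each $A\in\mathcal A$, with $\gamma=\alpha/4$. If the hypothesis of Lemma \ref{lem:sig} fails, then $\rho^2\le K\rho_{n,d}^2$. In that case $r_d\ge cn$. If in addition $\rho^2d^\beta$ is large enough, then $\rho^2\le K/n$ and $r_0\ge cn$. Both claims are then trivial. So assume that the hypothesis holds, and work on the four events.

Since $A$ is nonnegative definite, $|Au|^2\le\|A\|u^TAu$ and $\|A\|_2^2\le\|A\|\tr A$. Hence
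\begin{equation}\label{sig}
n\sigma_A^2\le3\|A\|\big(\max\{\Delta_A,0\}+n^{-1}\tr A\big).
\end{equation}
This implies $|\hat k_A-k^*|\le Ke_A(\hat D_A)$ for each $A$, as follows. If $\hat D_A\le0$, there is nothing to prove. If $0<\hat D_A\le2\Delta_A$, then
\[
|\hat k_A-k^*|\le3K_2e_A(\Delta_A)\le12K_2e_A(\hat D_A).
\]
If $\hat D_A>2\max\{\Delta_A,0\}$, then $\hat D_A\le2K_2\sigma_A$. By \eqref{sig}, $e_A(\hat D_A)\ge n/(12K_2^2)$, and the bound is trivial. Because $e_A$ is nonincreasing and $\hat D_A\ge\Delta_A$, it follows that
\[
|\hat k-k^*|\le K\min_{A\in\mathcal A}e_A(\Delta_A).
\]

In case (i) of Lemma \ref{lem:sig}, $e_{G_d}(\Delta_{G_d})\le K(1+1/s)\le K\rho^{-2}$. In case (ii), one of the two projections satisfies
\[
e_A(\Delta_A)\le e_A\Big(\frac{c_1ds}{n\kappa_d}\Big)\le K\frac{n\kappa_d^2}{ds^2}\le K\frac n{d^{2\beta+1}\rho^4}.
\]
Case (ii) requires $s\le K_1\kappa_d$, and so it cannot occur if $\rho^2d^\beta$ is large enough.
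\end{proof}

\section{Proofs of the lower bounds}

\subsection{The likelihood of the scores}

Let $C$ have $d$ eigenvalues equal to $\lambda$ and all others zero, and let $\delta$ lie in its kernel. Then
\begin{equation}\label{flat}
G=YY^T+suu^T,
\end{equation}
where $Y$ is an $N\times d$ matrix of independent centered normal variables with variance $\lambda/n$. For any unit vector $u\in\R^N$, let $Q_{s,u}$ be the law of $(\tau_j,v_j)_{j\le d}$ under \eqref{flat}. Total variation distance is denoted by $\TV$.

\begin{lemma}\label{lem:tv}
If $n\ge n_0$, $d\le n/16$ and $0<s\le\lambda/16$, then for all unit vectors $u$ and $u'$,
\[
\TV(Q_{s,u},Q_{s,u'})\le K\,\frac{s\sqrt d}\lambda\,\angle(u,u')+e^{-n/50}.
\]
\end{lemma}

\begin{proof}
The laws are weakly continuous in $s$, and total variation is lower semicontinuous. It is therefore enough to treat almost every $s$. Write $\tau=(\tau_1,\ldots,\tau_d)$, $V=(v_1,\ldots,v_d)$ and $y=V^Tu\in\R^d$. Let $\operatorname{Van}$ denote the product of the pairwise differences of its arguments.

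\emph{Step 1: the density of $y$ given $\tau$.} Let $\xi=Y^Tu$. The matrix $Y^TY-\xi\xi^T$ is Wishart with $N-1$ degrees of freedom and independent of $\xi$. Let $w_1>\cdots>w_d$ be its eigenvalues, and express $\xi$ in its eigenbasis. By the Wishart eigenvalue density (Muirhead, 1982, Section 3.2), the density of $(w,\xi)$ is proportional to
\[
\operatorname{Van}(w)\prod_jw_j^{(N-d-2)/2}\exp\Big\{-\frac n{2\lambda}\Big(\sum_jw_j+|\xi|^2\Big)\Big\}.
\]
In the basis formed by $u$ and the left singular vectors of $(I-uu^T)Y$, the restriction of $G$ to its range is
\[
H=\begin{pmatrix}g&z^T\\ z&\operatorname{diag}(w)\end{pmatrix},\qquad g=s+|\xi|^2,\quad z_j=\sqrt{w_j}\,\xi_j .
\]
The eigenvalues of $H$ are $\tau$ and $x=\tau_{d+1}$. The first coordinates of its eigenvectors are $y$ and $\pm(1-|y|^2)^{1/2}$.

Lebesgue measure on symmetric matrices of order $d+1$ can be written by diagonalizing either the lower block or the whole matrix. Up to constants and choices of signs, this gives the change of variables
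\begin{equation}\label{jac}
\operatorname{Van}(w)\,dg\,dw\,dz\ \propto\ \operatorname{Van}(\tau,x)\,(1-|y|^2)^{-1/2}\,d\tau\,dx\,dy,
\end{equation}
a standard device for bordered matrices (compare Forrester and Rains, 2005). The Schur complement of the lower block in $H$ is $s$. With $q=\sum_{j\le d}y_j^2/\tau_j$, this means
\[
\det H=s\prod_jw_j,\qquad\frac1s=q+\frac{1-|y|^2}x,\qquad\text{so that}\quad x=\frac{s(1-|y|^2)}{1-sq}.
\]

Now give $s$ Lebesgue measure on $(0,\infty)$. Since $ds\,d\xi=\prod_jw_j^{-1/2}\,dg\,dz$, the joint measure has density proportional to
\[
(\det H/s)^{(N-d-3)/2}\exp\{-n(\tr H-s)/(2\lambda)\}
\]
with respect to \eqref{jac}, on the set of positive definite $H$. Replace the variable $x$ by $s$, using $dx=x^2s^{-2}(1-|y|^2)^{-1}ds$. If $\tau_d>s$, then $0<x\le s<\tau_d$ for every $|y|<1$, so the ordering of the eigenvalues imposes no restriction on $y$. Collecting the factors that involve $y$ shows the following. For almost every $s$, and given $\tau$ with $\tau_d>s$, the density of $y$ on the unit ball is proportional to $(1-|y|^2)^{(N-d-2)/2}L_\tau(y)$, where
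\begin{equation}\label{lik}
L_\tau(y)=(1-sq)^{-(N-d+1)/2}\,e^{-nx/(2\lambda)}\prod_{j\le d}(\tau_j-x).
\end{equation}

The factor $(1-|y|^2)^{(N-d-2)/2}$ is proportional to the density of $V^Tu$ for a uniform frame $V$. The law of $(\tau,V)$ is invariant under orthogonal maps fixing $u$, and these act transitively on the frames with a given value of $V^Tu$. Given $\tau$, the frame $V$ therefore has density proportional to $L_\tau(V^Tu)$ with respect to the uniform law. Neither the normalizing constant nor the law of $\tau$ depends on $u$.

\emph{Step 2: the gradient of the log-likelihood.} Let $\mathcal E=\{\tau_d\ge\lambda/4\}$. The smallest singular value of an $N\times d$ standard Gaussian matrix is at least $\sqrt N-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Since $G\ge YY^T$, the choice $t=\sqrt n/5$ gives $\PP(\mathcal E^c)\le e^{-n/50}$.

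On $\mathcal E$, with gradients taken in $y$,
\[
sq\le\tfrac14,\qquad|\nabla(sq)|\le8s|y|/\lambda,\qquad|\nabla x|\le4s|y|,\qquad\tau_j-x\ge3\lambda/16 .
\]
Thus \eqref{lik} gives $|\nabla\log L_\tau(y)|\le Kns|y|/\lambda$. Next, the eigenvector equation for \eqref{flat} yields $(\tau_j-s)y_j=v_j^TY\xi$. The matrix $\operatorname{diag}(\tau)^{-1/2}V^TY$ has norm at most one, because $YY^T\le G$. Hence $|y|\le3|\xi|/\sqrt\lambda$ on $\mathcal E$. As $\E|\xi|^2=d\lambda/n$,
\begin{equation}\label{fisher}
\E\big[|\nabla\log L_\tau(y)|^2\,\mathbf 1_{\mathcal E}\big]\le Knds^2/\lambda^2 .
\end{equation}

\emph{Step 3: moving $u$.} Let $u(t)$, $0\le t\le\angle(u,u')$, be the unit-speed great circle from $u$ to $u'$. Differentiating the density along it gives
\[
\TV(Q_{s,u},Q_{s,u'})\le\PP(\mathcal E^c)+\int_0^{\angle(u,u')}\E_{u(t)}\big[|\dot u(t)^TV\nabla\log L_\tau(y)|\,\mathbf 1_{\mathcal E}\big]\,dt,
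\]
where now $y=V^Tu(t)$. Given $(\tau,y)$, the law of $V\nabla\log L_\tau(y)$ is invariant under orthogonal maps fixing $u(t)$. Its inner product with the unit vector $\dot u(t)\perp u(t)$ thus has conditional second moment at most $|\nabla\log L_\tau(y)|^2/(N-1)$. By \eqref{fisher}, the integrand is at most $Ks\sqrt d/\lambda$.
\end{proof}

\subsection{Completion of the proofs}

Let $\lambda=(d+1)^{-\beta}$. Every covariance operator with rank at most $d+1$ and norm at most $\lambda$ belongs to $\mathcal C_\beta$. Two elementary facts will be used. First, Gaussian vectors with identity covariance and means at distance $t$ are at total variation distance at most $0.4t$. Second, if two laws have break dates $h$ apart, then under one of them any estimator errs by at least $h/2$ with probability at least $(1-\TV)/2$.

\begin{proof}[Proof of Theorem \ref{th:det}(b)]
Take $C$ of rank one with $\lambda_1=1$, and $\delta$ in its range. The laws of the whole sample with and without the break are within $0.4\sqrt n\|\delta\|$ in total variation. This proves the claim with $n^{-1}$. It remains to consider $d^{-\beta-1/2}>n^{-1}$, in which case $d<n^{2/3}\le n/16$.

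Under the null hypothesis, let $C$ have $d$ eigenvalues $\lambda$ and one further eigenvalue $\nu=c_0\lambda/\sqrt d$, where $c_0\le1/32$. Then $G=YY^T+\omega\omega^T$, with $\omega$ independent of $Y$ and centered Gaussian with covariance $\nu I_N/n$. The scores thus have the mixture law $\E Q_{S,\omega/|\omega|}$, where $S=|\omega|^2$.

Under the alternative, use \eqref{flat} with $k^*=\lfloor n/2\rfloor$, and draw $s$ from the law of $S$. The scores then have the law $\E Q_{S,u}$. By Lemma \ref{lem:tv} and convexity, the total variation distance between the two mixtures is at most
\[
\PP\big(S\notin[\nu/2,2\nu]\big)+Kc_0+e^{-n/50}.
\]
The first term tends to zero uniformly in $d$. For small $c_0$ and large $n_0$, the average power of a level $\alpha$ test is at most $3\alpha/2$, and so its power is at most $2\alpha$ for some $s\in[\nu/2,2\nu]$. For this alternative, $\|\delta\|^2\ge2\nu\ge c\rho_{n,d}^2$.
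\end{proof}

\begin{proof}[Proof of Theorem \ref{th:date}(b)]
Take $C$ of rank one with $\lambda_1=1$, and $\delta$ in its range with $\|\delta\|=\rho$. Choose two dates in $\mathcal K$ at a distance $h$ with $cr_0\le h\le\rho^{-2}$. The two laws of the whole sample are within $0.4\rho\sqrt h\le0.4$ in total variation. This proves the first claim.

The first claim implies the second unless $r_d$ exceeds a large multiple of $r_0$, which is now assumed. Then $r_d$ is large, $\rho^{-2}<n$, and $nd^{-2\beta-1}\rho^{-4}>\rho^{-2}$. In particular $d^3<n^2$, so $d\le n/16$, and $r_d\le2nd^{-2\beta-1}\rho^{-4}$.

Use \eqref{flat} with $s=\rho^2/4$ at two dates in $\mathcal K$ that are $h=\lfloor c_0r_d\rfloor\ge1$ apart. At both dates $\|\delta\|\ge\rho$. Also $s\le\lambda/16$, since $\rho^2\le cd^{-\beta}$. By Lemma \ref{lem:tv} and \eqref{geom}, the total variation distance between the two laws of the scores is at most
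\[
K\rho^2d^{\beta+1/2}\sqrt{h/n}+e^{-n/50}\le K\sqrt{c_0}+e^{-n/50}.
\]
This is at most $1/2$ for small $c_0$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro}]
Choose $C\in\mathcal C_\beta$ of rank $d$, with $\lambda_1=1/2$ and the other positive eigenvalues sufficiently small. Let $\delta$ be a multiple of the first eigenfunction. Then $\X$ is an $N\times d$ matrix and $P_d$ projects onto its column space. That space is unchanged by right multiplication with an invertible matrix. It therefore has the law of the column space of $Z+u\zeta^T$, where $Z$ is standard Gaussian and $\zeta\in\R^d$ is any vector with $|\zeta|^2=2ns$.

Draw $s$ so that $2ns$ has the law of $b\chi_d^2$, with $b>0$. Then $\zeta$ may be taken centered Gaussian with covariance $bI_d$, and the columns of $Z+u\zeta^T$ are independent and centered Gaussian with covariance $I+buu^T$. The Kullback--Leibler divergence from the case $b=0$ is at most $db^2/4$. By \eqref{geom}, the divergence between the dates $k$ and $l$ is
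\[
\frac{db^2}{2(1+b)}\big(1-(u_k^Tu_l)^2\big)\le Kdb^2\,\frac{|k-l|}n .
\]
Choose $c_2>0$ such that $\PP(\chi^2_d<c_2d)\le1/8$ for all $d$, and put $b=n\rho^2/(2c_2d)$. Then $\|\delta\|^2\ge4s\ge\rho^2$ with probability at least $7/8$, and $db^2\le Kn^2\rho^4/d$.

For (a), let $\rho^2$ be a small multiple of $\sqrt d/n$. By Pinsker's inequality the average power is at most $3\alpha/2$, so the power is at most $2\alpha$ for some $\|\delta\|\ge\rho$. Together with Theorem \ref{th:det}(b), this gives the first statement. The second follows by treating $d\ge n^{1/(\beta+1)}$ and $d<n^{1/(\beta+1)}$ separately.

For (b), let $|k-l|$ be the integer part of a small multiple of $\min\{n,d/(n\rho^4)\}$. If it is zero, the rank-one example in the preceding proof gives the claim. Otherwise the two mixtures are within $1/4$ in total variation. Under one of them the estimator errs by at least $|k-l|/2$ with probability at least $3/8$. Discarding the values $\|\delta\|<\rho$ leaves probability at least $1/4$.
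\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aston, J.A.D.\ and Kirch, C.\ (2012). Detecting and estimating changes in dependent functional data. \emph{J.\ Multivariate Anal.} 109, 204--220.

Aue, A., Gabrys, R., Horv\'ath, L.\ and Kokoszka, P.\ (2009). Estimation of a change-point in the mean function of functional data. \emph{J.\ Multivariate Anal.} 100, 2254--2269.

Aue, A., Rice, G.\ and S\"onmez, O.\ (2018). Detecting and dating structural breaks in functional data without dimension reduction. \emph{J.\ R.\ Stat.\ Soc.\ B} 80, 509--529. arXiv:1511.04020.

Berkes, I., Gabrys, R., Horv\'ath, L.\ and Kokoszka, P.\ (2009). Detecting changes in the mean of functional observations. \emph{J.\ R.\ Stat.\ Soc.\ B} 71, 927--946.

Blanchard, G.\ and Fermanian, J.-B.\ (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

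Davidson, K.R.\ and Szarek, S.J.\ (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.\ I, 317--366. North-Holland.

Forrester, P.J.\ and Rains, E.M.\ (2005). Interpretations of some parameter dependent generalizations of classical matrix ensembles. \emph{Probab.\ Theory Related Fields} 131, 1--61.

Fremdt, S., Horv\'ath, L., Kokoszka, P.\ and Steinebach, J.G.\ (2014). Functional data analysis with increasing number of projections. \emph{J.\ Multivariate Anal.} 124, 313--332.

Griffiths, R.B.\ (1967). Correlations in Ising ferromagnets. I. \emph{J.\ Math.\ Phys.} 8, 478--483.

Kirch, C., Rano\v{s}ov\'a, H.\ and Wendler, M.\ (2026). Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.

L\"auter, J.\ (1996). Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. \emph{Biometrics} 52, 964--970.

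Liu, H., Gao, C.\ and Samworth, R.J.\ (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann.\ Statist.} 49, 1081--1112.

Muirhead, R.J.\ (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

Onatski, A., Moreira, M.J.\ and Hallin, M.\ (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann.\ Statist.} 41, 1204--1231.

Torgovitski, L.\ (2015). Detecting changes in Hilbert space data based on ``repeated'' and change-aligned principal components. arXiv:1509.07409.

Zhao, P.\ and Feng, L.\ (2026). Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976.

\endgroup
\end{document}
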